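# CP-logic under Interventions: Near-Optimal Causal Bayesian Networks of Polynomial Size Always Exist If and Only If PSPACE ⊆ P/poly

Claude

*Autonomous unpublished manuscript*

## Abstract

In CP-logic, the order of causal events may depend on the context, whereas a causal Bayesian network fixes a single order. We determine, up to polynomials, what it costs to give up this freedom. We consider ground CP-theories that remain valid under interventions on their visible atoms, and networks with one node per visible atom and arbitrary hidden nodes. The error of a network is its largest total variation distance from the theory, over all contexts and interventions. We prove that the worst-case size needed for near-optimal error is polynomially related to the circuit complexity of quantified Boolean formulas. Polynomial size therefore always suffices if and only if PSPACE ⊆ P/poly. Unless this inclusion holds, there are explicit theories that some network matches with exponentially small error, but that no network of polynomial size matches with error 1/10.

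The main new idea is that Pearl's interventions implement a bit commitment scheme that needs no computational assumptions. Our hard theories rely on context dependent stratification, and we show that unstratified theories are needed: a stratified theory with $n$ visible atoms that has a network with error $\varepsilon$ also has one of cubic size with error at most $2n\varepsilon$.

## 1 Introduction

Vennekens, Denecker and Bruynooghe (2009) introduced CP-logic as a language for probabilistic causal laws, and compared it at length to the causal Bayesian networks of Pearl (2000). They found that most advantages of their language can also be had from a better notation for networks. The exception was the treatment of cycles. Their *valid* theories even allow the direction of causation to depend on the context, as in their example of two servers, either of which may turn out to be the master.

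How much does this freedom add? One answer is trivial. If setting $A$ changes $B$ and setting $B$ changes $A$, then no acyclic network describes the domain. The more interesting case is that in which no experiment reveals a cycle, so that a network *can* describe the domain. We would then like to know whether it can do so concisely. It is tempting to think that it can, because cycles can be unrolled at polynomial cost. However, unrolling makes several copies of each atom, while an intervention in a causal network acts on one node.

**Example 1.** A magician writes a note, a spectator makes a choice, and the magician reveals a key. The note, decoded with the key, always predicts the choice. In rehearsal, an assistant plays the spectator and copies the note. During the show, the magician secretly writes the note after the choice. With $Rehearsal$ exogenous, $Coin$ unobserved, and $\oplus$ for exclusive or, we have:

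$$
\begin{aligned}
&(Coin:0.5).\\
&Key\leftarrow Coin.\\
&Choice\leftarrow Rehearsal\land Note.\\
&Note\leftarrow\lnot Rehearsal\land(Choice\oplus Coin).
\end{aligned}
$$

Experiments in rehearsal force a network to place $Note$ before $Choice$. It can still reproduce every experiment during the show, by drawing a hidden fair bit $H$ and putting $Note=H$ and $Key=H\oplus Choice$. But this is a different mechanism from that of the theory: the network has to perform the trick without cheating.

We show that performing such a trick without cheating can be as hard as any problem solvable in polynomial space, and that it is never harder. Our lower bound holds against networks with arbitrary hidden variables and arbitrary real parameters, even when constant error is allowed. The hard theories have the same form as Example 1, with a single exogenous atom that switches between two acyclic sets of laws.

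Section 2 collects the results that we use. Section 3 states the main theorems, and Section 4 constructs the hard theories. Section 5 treats stratified theories. Section 6 discusses the scope of our results and Section 7 reviews related work. The longer proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Some concepts from CP-logic

A ground CP-theory $C$ is a finite multiset of laws

$$(A_1:\alpha_1)\lor\dots\lor(A_j:\alpha_j)\leftarrow\psi .$$

We take the probabilities to be rational. The size $|C|$ is the number of symbols in $C$ and its vocabulary, with numerators and denominators written in binary. A *context* is an interpretation of the exogenous atoms. A *selection* picks at most one head atom for each law, independently and with the stated probabilities. It turns $C$ into a logic program, called an *instance*.

A theory is *stratified* if its atoms can be given levels such that each head atom is at least as high as the atoms in its body, and strictly higher than those that occur there negatively. A theory is *valid* if it has an execution model in every context. We use two results of Vennekens et al. (2009, Corollary 1 and Theorem 9):

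- Every stratified theory is valid.
- For a valid theory, the well-founded model of a random instance is two-valued, and its distribution is the distribution defined by the theory.

We identify false and true with 0 and 1, and write $d(P,Q)$ for total variation distance.

### 2.2 Some concepts from complexity theory

Fix an encoding of quantified Boolean formulas (QBFs) that allows padding. Strings that encode no formula count as false. Let $\Gamma(k)$ be the least size of a Boolean circuit that computes the truth value of every string of length $k$. Since QBF is PSPACE-complete, $\Gamma$ is polynomially bounded if and only if PSPACE ⊆ P/poly. This inclusion would collapse PSPACE to the second level of the polynomial hierarchy (Karp and Lipton 1980).

The following is the public-coin interactive proof for QBF, applied to a formula or to its negation according to the bit $y_0$. Dummy moves are added so that every move is one bit.

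**Proposition 1** (Lund et al. 1992; Shamir 1992). *In time polynomial in $k$, one can construct a circuit $D(\phi,y_0,r_1,y_1,\dots,r_m,y_m)$, where $\phi\in\{0,1\}^k$ and the other arguments are bits, such that for every $\phi$:*

1. *There are functions $y_i(r_1,\dots,r_i)$, with $y_0$ the truth value of $\phi$, for which $D=1$ for all $r$.*
2. *For all functions $y_i(r_1,\dots,r_i)$ with $y_0$ different from the truth value of $\phi$, we have $D=1$ for at most a fraction $1/100$ of all $r$.*

## 3 Representing a CP-theory by a causal network

We split the endogenous atoms of a theory into $n$ *visible* atoms and any number of *auxiliary* ones.

**Definition 1 (intervention).** An *intervention* $\iota$ assigns truth values to some of the visible atoms. The theory $C_\iota$ is obtained by deleting these atoms from all heads and adding a fact for each atom that $\iota$ makes true. We call $C$ *admissible* if every $C_\iota$ is valid. In that case, $C_{x,\iota}$ denotes the distribution of the visible atoms according to $C_\iota$ in context $x$.

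Every stratified theory is admissible, and so is the theory of Example 1.

**Definition 2 (network).** A *network* for $C$ is a Bayesian network with a Boolean root for each exogenous atom, a Boolean node for each visible atom, and any number of hidden nodes. Hidden nodes have finite domains with at least two values, and table entries may be any real probabilities. The size $|B|$ of a network is its number of nodes plus its number of table entries.

A *run* of $B$ under $(x,\iota)$ fixes the exogenous roots to $x$ and samples the other nodes in a topological order. At a visible node, we call the value drawn from the table its *proposal*. The node takes this value, unless $\iota$ overwrites it. The resulting distribution $B_{x,\iota}$ of the visible nodes is Pearl's usual interventional distribution. In particular, it does not show the proposals that were overwritten.

**Definition 3 (error).** The *error* of $B$ is $\mathrm{err}(C,B)=\max_{x,\iota}d(C_{x,\iota},B_{x,\iota})$. We write $\mathrm{opt}(C)$ for the infimum of this error over all networks, of any size.

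Our first theorem bounds the size that is needed to come close to $\mathrm{opt}(C)$.

**Theorem 1 (upper bound).** *There is a constant $c$ such that the following holds. Let $C$ be admissible, $0<\delta\le1/2$ and $M=\lceil|C|/\delta\rceil^c$. Then $C$ has a network of size at most $M\cdot\Gamma(M)$ with error at most $\mathrm{opt}(C)+\delta$.*

*Proof.* See Appendix A.3. ∎

Our main result is that the appearance of $\Gamma$ is unavoidable.

**Theorem 2 (lower bound).** *There are a constant $c$ and admissible theories $C_k$, constructible in time polynomial in $k$, such that:*

1. *some network for $C_k$ has error at most $2^{-k}$;*
2. *every network $B$ for $C_k$ with error at most $1/10$ satisfies $\Gamma(k)\le(k\,|B|)^c$.*

*Proof.* See Appendix A.2. ∎

Neither theorem rests on an unproven assumption. Together, they give an exact characterization.

**Corollary 1.** *The following statements are equivalent:*

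- *PSPACE ⊆ P/poly.*
- *There is a polynomial $p$ such that, for all $0<\delta\le1/2$, every admissible $C$ has a network of size at most $p(|C|/\delta)$ with error at most $\mathrm{opt}(C)+\delta$.*

*Proof.* Theorem 1 gives one direction. For the other, apply the second statement to $C_k$ with $k\ge5$ and $\delta=1/20$, and use Theorem 2. ∎

If QBF needs circuits of size $2^{k^{\Omega(1)}}$, then the networks in the second part of Theorem 2 have size $2^{|C_k|^{\Omega(1)}}$. The same methods show how hard it is to recognize the theories that have a good network at all.

**Theorem 3.** *The following promise problem is PSPACE-complete: given an admissible theory $C$ with either $\mathrm{opt}(C)\le1/100$ or $\mathrm{opt}(C)\ge1/10$, decide which is the case.*

*Proof.* See Appendix A.4. ∎

## 4 A theory that is hard to represent

Our theory pretends to take part in the interactive proof of Proposition 1, keeping its moves in sealed envelopes. Like the magician, it cheats by using a challenge before its official turn. A network cannot do so, and must really carry out the proof. We first need to build the envelopes.

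### 4.1 Interventions as sealed envelopes

An experimenter can observe the proposal for an atom or overwrite it, but she cannot do both. The system notices when its proposal has been changed, and then knows that the proposal was not observed. When the proposal survives, however, the system cannot tell whether it was observed or overwritten with the same value. The first fact allows the system to keep a secret. The second prevents it from lying about the secret later.

Let $\ell$ be a positive multiple of 8, and put $\Delta=\ell^2/8$ and $\theta=\ell^2e^{-\ell/72}$. We write $|f|$ for the number of ones in a bit vector $f$, and $\langle\cdot,\cdot\rangle$ for the inner product modulo 2.

**Definition 4 (envelope).** An *envelope* consists of three groups of visible atoms:

- a *register* of $\ell^3$ atoms, divided into $\ell^2$ blocks of length $\ell$;
- a *label*, holding a vector $s_p\in\{0,1\}^\ell$ and a bit $c_p$ for each block $p$;
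- an *opening* $g$, with one atom for each register atom.

The *flip vector* $f$ is the bitwise exclusive or of the proposals for the register and its actual values. We write $f_p$ and $g_p$ for the parts of $f$ and $g$ in block $p$.

To *seal* a bit $\beta$, we propose independent fair bits for the register and compute $f$. For each block we then propose a uniformly random $s_p$, together with

$$
c_p=\begin{cases}\beta\oplus\langle s_p,f_p\rangle&\text{if }|f_p|\ge\ell/4,\\0&\text{otherwise.}\end{cases}
$$

To *open* the envelope, we propose $g=f$. To leave it *closed*, we propose $g=0$.

**Lemma 1 (hiding).** *Fix any intervention. For an envelope that is sealed and left closed, the distributions of its atoms for $\beta=0$ and for $\beta=1$ are at distance at most $\theta$.*

**Definition 5 (spot check).** A *spot check* treats each register atom independently: it is left alone, set to 0 or set to 1, each with probability $1/3$. The label and opening are left alone. The opening is *accepted with value $\beta$* if:

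1. $g$ is zero at every register atom that was left alone;
2. $|g|\ge\ell^3/3-\Delta$;
3. $c_p\oplus\langle s_p,g_p\rangle=\beta$ for all $p$.

An arbitrary network need not follow the sealing procedure. We can nevertheless define the *content* of an envelope in any run, as the majority of the bits $c_p\oplus\langle s_p,f_p\rangle$, with ties resolved as 0. The content is fixed as soon as the register and the label have been sampled.

**Lemma 2 (binding).** *Suppose that an envelope undergoes a spot check, independently of the interventions on other atoms.*

1. *If $\beta$ is sealed and the envelope is opened, then the opening is accepted with value $\beta$ with probability at least $1-2\theta$.*
2. *In a run of any network, the probability that the opening is accepted with a value other than the content is at most $2\theta$.*

### 4.2 Checking a computation on sealed bits

The experimenter must check that $D=1$ without learning the $y_i$. For this we use the three-share decomposition of Giacomelli et al. (2016), which builds on Ishai et al. (2007).

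Assume that $D$ consists of binary AND and XOR gates and the constant 1. Each wire $w$ gets three shares $w^0,w^1,w^2$, whose exclusive or is its value. Superscripts are read modulo 3. The shares of each $y_i$ are uniformly random subject to this condition. For the other inputs and for the constant, all three shares equal the value itself. XOR gates act on each share separately. For an AND gate $z=w\land\bar w$, where $w$ and $\bar w$ are any two wires, we draw fair bits $\rho^0,\rho^1,\rho^2$ and put

$$z^j=w^j\bar w^j\oplus w^{j+1}\bar w^j\oplus w^j\bar w^{j+1}\oplus\rho^j\oplus\rho^{j+1}.\tag{1}$$

The *record* of this computation consists of three classes of bits and three output bits. Class $j$ contains all $y_i^j$, and the bits $\rho^j$ and $z^j$ of every AND gate. The output bits $o^0,o^1,o^2$ are the shares of the output wire. Let $R$ be the number of bits in a record.

For $a\in\{0,1,2\}$, the *$a$-view* of a record consists of classes $a$ and $a+1$ and the output bits. Given $\phi$ and $r$, it determines shares $a$ and $a+1$ of every wire. The view *passes* if (1) holds with $j=a$ at every AND gate, $o^a$ is share $a$ of the output wire, and $o^0\oplus o^1\oplus o^2=1$.

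An *honest record* is one computed from the moves $y_i$ of Proposition 1(1). An *$a$-forgery* is computed from $y_0=\dots=y_m=0$, after which $o^{a+2}$ is replaced by $1\oplus o^a\oplus o^{a+1}$.

**Lemma 3.** *Fix $\phi$ and $r$.*

1. *The $a$-view of an $a$-forgery always passes, and it has the same distribution as the $a$-view of an honest record.*
2. *If all three views of an arbitrary string of $R$ bits pass, then $D=1$ for the moves $y_i=y_i^0\oplus y_i^1\oplus y_i^2$.*

Lemmas 1–3 are proved in Appendix A.1.

### 4.3 The theory

Choose $\ell=O(k+\log R)$ such that

$$R\theta\le\min(2^{-k},10^{-3}).\tag{2}$$

The exogenous atoms of $C_k$ are $Rehearsal$ and the $k$ bits of $\phi$. The visible atoms are those of $R$ envelopes, one for each bit of a record, together with the *challenge atoms*. These are $r_1,\dots,r_m$ and two further atoms, whose value as a binary number modulo 3 is $a$.

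The *official order* $A_1,\dots,A_n$ lists the visible atoms as follows, with each register preceding its label:

1. the registers and labels for the shares of $y_0$;
2. for $i=1,\dots,m$, the atom $r_i$, followed by the registers and labels for the shares of $y_i$;
3. all remaining registers and labels;
4. the two atoms for $a$;
5. all openings.

The *forger* is the following procedure. It proposes 0 for each challenge atom and reads the actual values of $r$ and $a$. It computes an $a$-forgery and seals its bits. It then opens the envelopes of the $a$-view and leaves the others closed. All of this is done by a Boolean circuit of polynomial size, whose inputs are $\phi$, fair coins, and the actual values of the challenge and register atoms. The proposal for a register atom is simply one of the coins.

The theory $C_k$ has an auxiliary atom for each coin and each gate of this circuit, and the following laws:

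$$
\begin{aligned}
&(Coin:0.5). &&\text{for each coin}\\
&G\leftarrow\lnot Rehearsal\land\psi_G. &&\text{for each gate }G\text{, defined by the formula }\psi_G\\
&A\leftarrow\lnot Rehearsal\land G_A. &&\text{for each visible non-challenge atom }A\text{, with proposal }G_A\\
&A_{i+1}\leftarrow Rehearsal\land A_i. &&\text{for }1\le i<n.
\end{aligned}
$$

In a given context, a law that requires the wrong value of $Rehearsal$ has a false body throughout. It neither fires nor delays another law. The remaining laws are acyclic, and hence stratified, also after an intervention. Therefore $C_k$ is admissible.

The rehearsal forces every good network to follow the official order. Such a network fixes the contents of all envelopes before it sees $a$. To pass spot checks, it must usually seal a winning play of the interactive proof, and the truth value of $\phi$ can then be read from its proposals.

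## 5 The role of stratification

The theories $C_k$ are valid but not stratified. The next theorem shows that stratified theories, which may contain any number of positive cycles, cannot behave like this.

**Theorem 4.** *If a stratified theory $C$ with $n$ visible atoms has a network with error at most $\varepsilon$, then it has a network of size $O(|C|^3)$ with error at most $2n\varepsilon$.*

*Proof.* See Appendix A.5. ∎

It follows that the step from stratified to valid theories is itself a step in succinctness, unless PSPACE ⊆ P/poly.

**Corollary 2.** *Let $S_k$ be stratified theories with the same exogenous atoms and the same $n$ visible atoms as $C_k$. Suppose that $S_k$ is within distance $1/(40n)$ of $C_k$ for every context and intervention. If $|S_k|$ is polynomial in $k$, then PSPACE ⊆ P/poly.*

*Proof.* For large $k$ we have $n2^{-k}\le1/100$. By Theorem 2(1), $S_k$ has a network with error at most $1/(40n)+2^{-k}$. By Theorem 4, it has one of size $O(|S_k|^3)$ with error at most $0.07$. As a network for $C_k$, this has error at most $0.095$, so Theorem 2(2) applies. ∎

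Even for stratified theories, some polynomial overhead is necessary. This needs no assumption.

**Theorem 5.** *There are stratified theories of arbitrarily large size $N$ that have a network with error 0, and for which every network with error at most $1/10$ has size $\Omega(N^2/\log N)$.*

*Proof.* See Appendix A.5. ∎

## 6 Discussion

The lower bound is not due to the difficulty of sampling. Given $x$ and $\iota$, we can sample from $C_{x,\iota}$ by drawing an instance and computing its well-founded model. A network that receives a description of $\iota$ as an additional input can therefore always be small. What is expensive is Pearl's requirement that an atom be a single node, and that intervening on the atom mean overwriting that node.

Nor is the lower bound due to a cycle that experiments could detect. By Theorem 2(1), exponentially many samples are needed to tell $C_k$ from an acyclic model, even if contexts and interventions are chosen adaptively between samples. Unless PSPACE ⊆ P/poly, a domain can thus look acyclic in every feasible experiment and have a short description by causal laws, and still have no short description as a causal network.

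Finally, Theorem 2 concerns approximation. We show that $C_k$ has a network with exponentially small error, but we do not claim that it has an exact one.

## 7 Related work

### 7.1 Translations and succinctness

Vennekens et al. (2009, Section 7) translate networks into CP-logic and describe an encoding of causal loops by additional nodes. Meert et al. (2008) use translations from CP-theories to networks for learning, and Bogaerts and Van den Broeck (2015) compile the well-founded semantics into circuits. Those constructions aim at preserving a distribution or a set of models. Our lower bound applies once interventions must be preserved too.

The closest result in spirit is that of Lifschitz and Razborov (2006). They show that translating logic programs into equivalent propositional formulas requires superpolynomial size unless P ⊆ NC¹/poly. Their bound forbids auxiliary atoms, whereas ours allows them.

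Rivest (1977) showed that feedback can make monotone circuits smaller by a constant factor. The theories in Theorem 5 use the kind of apparent loop that arises from sharing a hardware resource (Stok 1992).

### 7.2 Causal models

Each $C_k$ is essentially a Bayesian multinet (Geiger and Heckerman 1996) with two components, so Theorem 2 also applies to multinets. Our distinction between a proposal and a value is the node splitting of Richardson and Robins (2013).

Recent work on the causal reading of probabilistic logic programs includes that of Rückschloß and Weitkämper (2026) and Habib et al. (2026). Emadi (2026) studies gaps in description length between the levels of Pearl's hierarchy. We instead compare two languages on one level, that of interventions.

### 7.3 Interactive proofs and cryptography

Committing to the moves of an interactive proof, and then proving that the verifier would accept them, is due to Impagliazzo and Yung (1987) and Ben-Or et al. (1988). Our envelopes are modelled on commitments from noisy channels (Crépeau 1997). To our knowledge, it is a new observation that ordinary interventions supply such a channel. The difference between sampling a sequence at once and sampling it step by step also underlies inaccessible entropy (Haitner et al. 2009).

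Our upper bound uses multiplicative weights (Freund and Schapire 1999). The idea of running such a method in polynomial space, with a rounding step that restores a legal strategy, follows Gutoski and Wu (2013).

## 8 Conclusions and future work

We have related the cost of replacing causal laws by a causal network to the circuit complexity of polynomial space, in both directions. The feature responsible for the lower bound is the context dependent order of events that valid CP-theories allow. Two questions remain open.

**Exact representation.** We do not know the worst-case size of an exact network for an admissible theory that has one. For stratified theories, Theorems 4 and 5 place it between $N^2/\log N$ and $N^3$, up to constants.

**The loss in the stratified case.** It would be interesting to know whether the factor $2n$ in Theorem 4 can be replaced by a constant while keeping the size polynomial.

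## Appendix A Proofs of the theorems

### A.1 Envelopes and records

*Proof of Lemma 1.* Interventions on the label and the opening only overwrite outputs of the procedure. They cannot increase the distance, so we ignore them. Consider a block in which $t$ register atoms are overwritten. The vector $f_p$ is uniform on these $t$ positions and zero elsewhere, and it is independent of the actual values of the register.

If $t<\ell/4$, then $c_p=0$ for both values of $\beta$. Otherwise, for a given $s_p$, the probabilities of $c_p=1$ for the two values of $\beta$ differ by

$$\Big|\,2^{-t}\sum_{f_p:\ |f_p|\ge\ell/4}(-1)^{\langle s_p,f_p\rangle}\Big|,$$

where the sum is over vectors supported on the $t$ positions. By orthogonality of characters, the mean square of this quantity over $s_p$ is at most $2^{-t}$. Its mean is therefore at most $2^{-\ell/8}$. The blocks are independent, so the total distance is at most $\ell^22^{-\ell/8}\le\theta$. ∎

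*Proof of Lemma 2.* Whatever is proposed for a register atom, and whatever happened earlier in the run, three cases are equally likely. The atom is overwritten with the opposite value, overwritten with the same value, or left alone. Hence the bits of $f$ are independent, and each is 1 with probability $1/3$. By Hoeffding's inequality, each of the events $|f|>\ell^3/3+\Delta$ and $|f|<\ell^3/3-\Delta$ has probability at most $e^{-2\Delta^2/\ell^3}=e^{-\ell/32}\le\theta$.

For the first claim, the same inequality bounds the probability that some block has $|f_p|<\ell/4$ by $\ell^2e^{-\ell/72}=\theta$. If there is no such block and $|f|\ge\ell^3/3-\Delta$, then $g=f$ is accepted with value $\beta$.

For the second claim, condition on all proposals and all values in the run. This fixes $f$ and $g$. The last two of the three cases above lead to the same run. So each atom at which $f$ is zero has been left alone with conditional probability $1/2$, independently of the others.

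Identify bit vectors with their supports. If $|g\setminus f|\ge\Delta$, the first acceptance condition holds with conditional probability at most $2^{-\Delta}\le\theta$. Outside an event of probability $2\theta$, acceptance therefore implies

$$|g\setminus f|<\Delta,\qquad|f|\le\ell^3/3+\Delta,\qquad|g|\ge\ell^3/3-\Delta .$$

Then $|f\setminus g|=|f|-|g|+|g\setminus f|<3\Delta$, so $f$ and $g$ differ in fewer than $4\Delta=\ell^2/2$ positions. They thus agree on more than half of the blocks, and the accepted value equals the content. ∎

*Proof of Lemma 3.* Summing (1) over $j$ cancels the $\rho^j$ and gives each of the nine products $w^i\bar w^j$ once. If (1) holds for all $j$ at all AND gates, then by induction the shares of every wire add up to its value. If all three views pass, the output wire therefore has value $o^0\oplus o^1\oplus o^2=1$. This proves the second claim.

The $a$-view of an $a$-forgery passes by construction. Now consider classes $a$ and $a+1$ of a record computed from any fixed moves. The bits $y_i^a,y_i^{a+1}$ are independent and uniform. Go through the AND gates in topological order. At each gate, $\rho^a$ and $\rho^{a+1}$ are fresh uniform bits. So is $z^{a+1}$, because it is masked by the fresh bit $\rho^{a+2}$. The bit $z^a$ is determined by (1) from bits already considered.

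The distribution of the two classes therefore does not depend on the moves. They determine $o^a$ and $o^{a+1}$. Finally, $o^{a+2}=1\oplus o^a\oplus o^{a+1}$ holds in a forgery by definition, and in an honest record because $D=1$. ∎

### A.2 The lower bound

**A good network exists.** We describe a procedure that makes its proposals in the official order. If $Rehearsal$ is true, it proposes 0 for $A_1$ and the value of $A_i$ for $A_{i+1}$. This matches $C_k$ exactly.

If $Rehearsal$ is false, it acts like the forger, except that it seals an honest record. This can be done in the official order: $y_i$ depends only on $\phi,r_1,\dots,r_i$, and $a$ is needed only for the openings. The procedure is a network, with its coins as hidden roots, in which each visible node is a function of the context, the coins and the earlier visible nodes.

Fix an intervention and a context in which $Rehearsal$ is false. Since 0 is proposed for all challenge atoms, this fixes $r$ and $a$. In both the theory and the network, the record is independent of the coins used for sealing, and the envelopes are independent given the record. By Lemma 3(1), we can couple the two records so that their $a$-views agree. The opened envelopes then have identical distributions. Each closed envelope contributes at most $\theta$ to the distance, by Lemma 1. The error is therefore at most $R\theta\le2^{-k}$.

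**Every good network follows the official order.** Let $B$ have error at most $1/10$. When $Rehearsal$ is true, setting $A_i$ to a value $b$ gives $A_{i+1}$ the value $b$ in $C_k$. If $A_i$ were not an ancestor of $A_{i+1}$ in $B$, the distribution of $A_{i+1}$ in $B$ would not depend on $b$, and the error would be at least $1/2$. Every topological order of $B$ thus lists the visible nodes in the official order.

**Every good network seals the truth value.** Fix $\phi$ and let $Rehearsal$ be false. Apply the following random intervention. Choose $r$ and $a\in\{0,1,2\}$ uniformly, set the challenge atoms accordingly, and subject all envelopes to independent spot checks. Say that the experiment *succeeds* if all envelopes of the $a$-view have accepted openings, and their values form a view that passes.

By Lemmas 2(1) and 3(1), the experiment fails for $C_k$ with probability at most $2R\theta$. Success depends only on the intervention and on the visible values. For $B$, it therefore fails with probability at most $1/10+2R\theta$.

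In a run of $B$, the contents of the envelopes form a string of $R$ bits. Let $y_i$ be the exclusive or of the three contents for the shares of the $i$th move, and evaluate $D$ on these moves. If $D=0$, then by Lemma 3(2) some view of the contents does not pass. The contents and $r$ are fixed before the atoms for $a$ are reached, so $a$ is independent of them. It selects a failing view with probability at least $1/3$. In that case the experiment fails, unless some opening is accepted with a value other than its content. By Lemma 2(2),

$$\tfrac13\Pr(D=0)-2R\theta\le\tfrac1{10}+2R\theta .$$

With (2), this gives

$$\Pr(D=0)\le0.312.\tag{3}$$

Now fix all randomness other than $r$, including that used to sample the nodes of $B$. Because of the official order, each $y_i$ is then a function of $r_1,\dots,r_i$. By Proposition 1(2), the probability that $y_0$ is wrong and $D=1$ is at most $0.01$. Hence $y_0$ is the truth value of $\phi$, except with probability at most $0.322$.

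**From the network to a circuit.** A randomized circuit of size polynomial in $k$ and $|B|$ can perform this experiment on input $\phi$, keep the proposals, and output $y_0$. Rounding all probabilities to $O(\log|B|)$ binary digits changes the distribution of the run by at most $0.01$. The circuit then errs with probability below $1/3$ on every $\phi$.

The majority of $O(k)$ independent copies errs with probability below $2^{-k}$. Some fixed choice of the random bits is therefore correct for all $2^k$ inputs, as in Adleman (1978). This proves Theorem 2. ∎

### A.3 The upper bound

Fix a context and an order $A_1,\dots,A_n$ of the visible atoms, and write $P_\iota$ for the distribution of the theory under $\iota$. We denote proposals by $u_i$, values by $v_i$, and histories by $h_i=(u_1,v_1,\dots,u_{i-1},v_{i-1})$.

A *strategy* $Q$ is a family of distributions $Q(u_i\mid h_i)$. Under $\iota$, it gives the pair $(u,v)$ probability $\prod_iQ(u_i\mid h_i)$ if $v$ is $u$ overwritten by $\iota$, and probability 0 otherwise. Let $Q_\iota$ be the resulting distribution of $v$.

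**Lemma 4.** *If the fixed order is induced by a topological order of a network, then a single strategy has the same distributions as that network, in the fixed context, under all interventions.*

*Proof.* Split each node $A_i$ into a node $U_i$, which keeps its parents and table, and a root $V_i$, which keeps its children. Let $q(u\,\|\,v)$ be the distribution of the $U_i$ when the $V_i$ are fixed to $v$. In a run under $\iota$, the pair $(u,v)$ has probability $q(u\,\|\,v)$ if $v$ is $u$ overwritten by $\iota$, and 0 otherwise. The distribution of $U_1,\dots,U_i$ depends only on $v_1,\dots,v_{i-1}$. The chain rule therefore writes $q(u\,\|\,v)$ as a product $\prod_iQ(u_i\mid h_i)$. ∎

Let $\eta\le1/2$ be a power of $1/2$. Suppose that some strategy $Q^*$ satisfies $d(P_\iota,Q^*_\iota)\le\varepsilon$ for all $\iota$. The following procedure uses neither $Q^*$ nor $\varepsilon$.

**Step 1: a strategy that is good on average.** Let $\lambda$ be a strictly positive distribution on interventions, and put $e(Q)=\sum_\iota\lambda(\iota)\,d(P_\iota,Q_\iota)$. Let $W_Q$ be the distribution of $(\iota,u,v)$ when $\iota$ is drawn from $\lambda$ and $Q$ is run under $\iota$.

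Start from the uniform strategy and repeat the following update. Given $Q$, let $F$ be the event $P_\iota(v)>Q_\iota(v)$. Let $W'$ be the distribution proportional to $(1+\eta\mathbf 1_F)W_Q$, and define

$$Q'(u_i\mid h_i)=W'(u_i\mid h_i).$$

All histories have positive probability, and all these strategies are strictly positive.

Write $W^*=W_{Q^*}$ and consider the relative entropy

$$\Phi(Q)=\mathrm{KL}(W^*\|W_Q)=\sum_i\mathbb E_{W^*}\ln\frac{Q^*(u_i\mid h_i)}{Q(u_i\mid h_i)} .$$

It is nonnegative, and it is at most $n\ln2$ for the uniform strategy.

We claim that $\Phi(Q')\le\mathrm{KL}(W^*\|W')$. Marginalizing out $\iota$ does not increase the right-hand side. Expand the result by the chain rule in the order $u_1,v_1,\dots,u_n,v_n$. Since $W^*(u_i\mid h_i)=Q^*(u_i\mid h_i)$, the terms for the $u_i$ add up to $\Phi(Q')$. The terms for the $v_i$ are nonnegative, which proves the claim. It follows that

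$$
\begin{aligned}
\Phi(Q')&\le\Phi(Q)-W^*(F)\ln(1+\eta)+\ln\big(1+\eta W_Q(F)\big)\\
&\le\Phi(Q)-\eta\big(W^*(F)-W_Q(F)\big)+\eta^2 .
\end{aligned}
$$

By the choice of $F$, we have $W^*(F)-W_Q(F)\ge e(Q)-\varepsilon$. As long as $e(Q)>\varepsilon+2\eta$, each update therefore lowers $\Phi$ by more than $\eta^2$. We perform $n/\eta^2$ updates and keep the iterate with the least $e(Q)$. It satisfies $e(Q)\le\varepsilon+2\eta$.

**Step 2: a mixture that is good for every intervention.** Let $T$ be the least power of 2 with $T\ge2n/\eta^2$. Give each of the $3^n$ interventions weight 1. For $t=1,\dots,T$, let $Q^t$ be the result of Step 1 for the normalized weights, and multiply the weight of each $\iota$ by $1+\eta\,d(P_\iota,Q^t_\iota)$.

Each round multiplies the total weight by at most $1+\eta(\varepsilon+2\eta)$. Comparing the final weight of one $\iota$ with the final total gives

$$\eta\sum_td(P_\iota,Q^t_\iota)-\eta^2T\le n\ln3+\eta T(\varepsilon+2\eta).$$

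By convexity, the uniform mixture of $Q^1,\dots,Q^T$ is within $\varepsilon+4\eta$ of $P_\iota$ for every $\iota$.

**Step 3: polynomial space.** In this step, "polynomial" refers to $|C|/\eta$. The number $P_\iota(v)$ is a sum over selections, and the well-founded model of each instance can be computed in polynomial time.

The procedure has polynomially many stages. Each computes a table of exponentially many rationals from earlier tables by sums, products, quotients and comparisons. Represent the rationals as unreduced fractions. One stage multiplies their length by at most $2^{\mathrm{poly}}$, so all tables have length $2^{\mathrm{poly}}$ throughout.

Iterated addition and multiplication of integers, and comparison, are in uniform NC. They can therefore be done in space polylogarithmic in the length of their input (Borodin 1977), so each stage needs polynomial space. We compose the stages by recomputing bits of earlier tables when they are needed, which adds up their space requirements. Hence any given binary digit of $Q^t(1\mid h_i)$ can be computed in polynomial space from $C$, $\eta$, the order, the context, $t$ and $h_i$.

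**Step 4: the network.** Take the largest power $\eta$ of $1/2$ with $6\eta\le\delta$. Choose a network with error at most $\mathrm{opt}(C)+\eta$, and use its order. By Lemma 4, the procedure applies in every context with $\varepsilon=\mathrm{opt}(C)+\eta$.

The new network draws a uniform hidden index $t$. For each $i$, it computes $\lceil\log_2(n/\eta)\rceil$ digits of $Q^t(1\mid h_i)$ from the context, $t$, and the earlier proposals and values. It compares these digits with fair coins to obtain a hidden node $U_i$, and makes $A_i$ a copy of $U_i$. Rounding adds at most $\eta$ to the error, for a total of at most $\mathrm{opt}(C)+6\eta$.

By Step 3 and the PSPACE-completeness of QBF, each digit is computed by a circuit of polynomial size followed by one QBF circuit on inputs of polynomial length. Each gate becomes a deterministic node with a table of constant size. This proves Theorem 1. ∎

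### A.4 Recognizing theories that have a good network

For membership in PSPACE, run the procedure of Appendix A.3 with $\eta=1/64$, for every order and every context. Accept if, for some order, the mixtures have error below $1/10$ for all contexts and interventions. If $\mathrm{opt}(C)\le1/100$, such an order exists, since $1/100+4\eta<1/10$. If $\mathrm{opt}(C)\ge1/10$, it does not, because the mixtures for one order can be implemented by a network.

For hardness, take a QBF $\phi$. Repeat the construction of Section 4 with $\phi$ fixed and with $D$ replaced by $D'=D\land y_0$. If $\phi$ is true, the honest moves always give $D'=1$, and the first part of Appendix A.2 yields a network with error at most $R\theta\le10^{-3}$.

If $\phi$ is false, a network with error at most $1/10$ would follow the official order and give $\Pr(D'=1)\ge0.688$, by the derivation of (3). This contradicts Proposition 1(2). So $\mathrm{opt}(C)\ge1/10$, which proves Theorem 3. ∎

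### A.5 Stratified theories

*Proof of Theorem 4.* Fix a context and a selection of $C$. They determine an instance of each $C_\iota$, whose well-founded model we call $I(\iota)$. This model is computed level by level, as a least fixpoint at each level. That gives two facts.

1. The value of an atom in $I(\iota)$ does not depend on interventions at higher levels. It is monotone in the interventions at its own level, where "set to 0" lies below "left alone", which lies below "set to 1".
2. If $\iota'$ extends $\iota$ and agrees with $I(\iota)$, then $I(\iota')=I(\iota)$. Indeed, a least fixpoint does not change when true atoms are turned into facts and rules for false atoms are deleted.

Let $B$ have error at most $\varepsilon$. Order the visible atoms by level, break ties by a topological order of $B$, and call the result $\prec$.

The new network has a hidden root for each law, which draws its selection. It computes a visible atom $A$ as the value of $A$ in $I(\iota')$, where $\iota'$ sets all visible atoms before $A$ to their actual values. For each $A$, this takes $O(|C|)$ rounds of rule application with $O(|C|)$ gates per round. The total size is $O(|C|^3)$.

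Fix a context and an intervention $\iota$. For a visible atom $A$ that $\iota$ leaves alone, let $\iota_A$ be the restriction of $\iota$ to the atoms before $A$. Let $\iota_A^b$ extend $\iota_A$ by setting all later visible atoms of the same level to $b$. By the first fact, every restriction $\kappa$ of $\iota$ to an initial segment of $\prec$ that includes all atoms before $A$ satisfies

$$I(\iota_A^0)(A)\le I(\kappa)(A)\le I(\iota_A^1)(A).$$

The atoms on which $\iota_A^0$ and $\iota_A^1$ differ are not ancestors of $A$ in $B$. The expectations of the two outer terms therefore differ by at most $2\varepsilon$. Since these terms are ordered, they differ with probability at most $2\varepsilon$ over the selection.

With probability at least $1-2n\varepsilon$, they agree for every such $A$. In that case, $I(\iota_A)$ agrees with $I(\iota)$ on $A$ and on all earlier visible atoms. Assume by induction that the new network has given the earlier atoms their values in $I(\iota)$. This assignment extends $\iota_A$ and agrees with $I(\iota_A)$. By the second fact, the network gives $A$ the value $I(\iota_A)(A)=I(\iota)(A)$. Atoms set by $\iota$ trivially get the right value, so the error is at most $2n\varepsilon$. ∎

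*Proof of Theorem 5.* Let $h\ge2$, $K=2^h$ and $T=\lceil K/h\rceil$. The exogenous atoms are $Mem_z$ for $z\in\{0,1\}^h$ and $Sel_1,\dots,Sel_T$. With $O(T)$ stratified laws, define $Active_t$ to hold exactly when $t$ is the least index for which $Sel_t$ is true.

The visible atoms are $Ans_t$ and $Req_{t,j,b}$, for $t\le T$, $j\le h$ and $b\in\{0,1\}$. We add the fact $Node_z$ for the empty string $z$, and the laws

$$
\begin{aligned}
Bus_{j,b}&\leftarrow Active_t\land Req_{t,j,b}.\\
Node_{zb}&\leftarrow Node_z\land Bus_{j,b}. &&(z\text{ of length }j-1)\\
Data&\leftarrow Node_z\land Mem_z. &&(z\text{ of length }h)\\
Ans_t&\leftarrow Active_t\land Data.\\
Req_{t+1,j,b}&\leftarrow Ans_t. &&(t<T)
\end{aligned}
$$

This theory is stratified and has size $\Theta(K)$. At most one $t$ is active. Unless it is overwritten, $Ans_t$ is therefore a fixed function of the context and the atoms $Req_{t,j,b}$, and so an exact network exists.

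Let $B$ have error at most $1/10$. In a context where $t$ is active and all $Mem_z$ are true, setting $Ans_{t-1}$ determines all $Req_{t,j,b}$ and $Ans_t$. As in Appendix A.2, $Ans_{t-1}$ must be an ancestor of these nodes.

Fix a topological order that starts with the exogenous roots. For $t\ge2$, let $J_t$ be the nodes after $Ans_{t-1}$, up to and including $Ans_t$. These sets are disjoint. Let $Z_t$ be the tuple of parents of nodes in $J_t$ that lie outside $J_t$.

Make $t$ active and choose the $Mem_z$ independently and uniformly. For a given $z$, set $Req_{t,j,b}$ to true if $b=z_j$ and to false otherwise. The theory then gives $Ans_t=Mem_z$. This intervention does not affect $Z_t$, and $Ans_t$ can be sampled from $Z_t$ and $z$ alone. So every $Mem_z$ can be guessed from $Z_t$ with error at most $1/10$. Writing $H_2$ for binary entropy, independence and Fano's inequality give

$$H(Z_t)\ge\sum_z\mathrm I(Mem_z;Z_t)\ge\big(1-H_2(1/10)\big)K\ge K/2 .$$

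A table has at least as many entries as there are joint values of its parents. The tables of $J_t$ thus have at least $H(Z_t)$ entries in total. Hence $|B|\ge(T-1)K/2=\Omega(K^2/\log K)$. ∎
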